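\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hmargin=1in,vmargin=.8in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\lag}{\langle}
\newcommand{\rag}{\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bs}{\bm{s}}
\newcommand{\BA}{\bm{A}}
\newcommand{\BG}{\bm{G}}
\newcommand{\BH}{\bm{H}}
\newcommand{\BL}{\bm{L}}
\newcommand{\BM}{\bm{M}}
\newcommand{\BO}{\bm{O}}
\newcommand{\BP}{\bm{P}}
\newcommand{\BR}{\bm{R}}
\newcommand{\BS}{\bm{S}}
\newcommand{\BU}{\bm{U}}
\newcommand{\BW}{\bm{W}}
\newcommand{\BY}{\bm{Y}}
\newcommand{\I}{\bm{I}}
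\newcommand{\BPhi}{\bm{\Phi}}
\newcommand{\BPsi}{\bm{\Psi}}
\newcommand{\BPi}{\bm{\Pi}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\St}{St}
\DeclareMathOperator{\Od}{O}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{polar}

\begin{document}

\title{\bf The Spectral Gap Governs Synchronization from Random Initialization on Every Attractive Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Benign landscape theorems for the Burer-Monteiro factorization of synchronization imply that gradient methods succeed from almost every starting point. They do not say how long this takes. We bound the time on every connected network with nonnegative weights. Let the network have $n$ nodes, and let its Laplacian have spectral gap $\lambda_2$ and condition number $\kappa$. If $p\gtrsim\min\{\kappa\log n,\sqrt n\log(n\kappa)\}$, then the Kuramoto model on the unit sphere of $\RR^p$, started from independent uniform states, synchronizes in time $O(\log n/\lambda_2)$ with high probability. This is the speed of linear consensus, and it is optimal in general. The network is arbitrary and the dynamics are not perturbed. We obtain the same time bound for phase synchronization with small adversarial noise on every edge. We also show that the randomly initialized projected power method solves $\Od(d)$-synchronization from exact measurements in $O(\kappa\log(nd))$ iterations, at a rank polynomial in $\kappa$, $d$ and $\log n$. The main idea is to integrate by parts over the initial state, along the tangent directions that landscape proofs use to find negative curvature.
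\end{abstract}

\noindent\textbf{MSC numbers}: 90C26, 90C35, 34C15, 34D06, 60E15

\section{Introduction}

Suppose $n\geq 2$ unknown orthogonal matrices $\BO_1,\dots,\BO_n\in\Od(d)$ sit on the nodes of a connected network with weights $a_{ij}=a_{ji}\geq0$, $a_{ii}=0$, and we observe
\[
\BA_{ij}=a_{ij}\BO_i\BO_j^{\top}+\text{noise}.
\]
Group synchronization asks for the $\BO_i$, up to a common orthogonal factor. The problem appears in graph clustering, computer vision and robotics, and it is closely tied to the dynamics of coupled oscillators.

\paragraph{Low-rank factorization and the Kuramoto model}
The semidefinite relaxation (SDR) of least squares estimation maximizes $\lag\BA,\bm X\rag$ over $\bm X\succeq0$ with diagonal blocks $\I_d$. The Burer-Monteiro factorization~\cite{BM03} writes $\bm X=\BS\BS^{\top}$ with $p$ columns and solves
\begin{equation}\label{def:bm}
\min_{\BS_i\in\St(p,d)}~-\frac12\lag\BA,\BS\BS^{\top}\rag,\qquad \St(p,d)=\{\BS_i\in\RR^{d\times p}:\BS_i\BS_i^{\top}=\I_d\}.
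\end{equation}
For $d=1$ and exact data, the signs $\BO_i$ can be absorbed into the unit vectors $\bs_i=\BS_i^{\top}$. The gradient flow of~\eqref{def:bm} is then the high-dimensional Kuramoto model
\begin{equation}\label{def:km}
\dot\bs_i=(\I_p-\bs_i\bs_i^{\top})\sum_{j=1}^na_{ij}\bs_j,\qquad \bs_i\in\mathbb S^{p-1}.
\end{equation}

\paragraph{Optimization landscape}
Much is known about the critical points of~\eqref{def:bm}. Markdahl, Thunberg and Gon\c{c}alves~\cite{MTG18} proved that~\eqref{def:km} synchronizes from almost every initial state when $p\geq3$. McRae and Boumal~\cite{MB24} proved the same on $\St(p,d)$ when $p\geq d+2$. For general data with a tight SDR, Ling~\cite{L23} showed that there are no spurious local minimizers once $p$ exceeds roughly $2d$ times the condition number of the certificate matrix. For exact data this is the condition number $\kappa$ of the graph Laplacian. The condition was sharpened to $p>\kappa$ for $d=1$ in~\cite{EW24}, extended to normalized Laplacians in~\cite{M25}, and improved for $d\geq2$ in~\cite{L26}.

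\paragraph{Convergence from random initialization}
None of these results bounds the running time, and convergence from a random start is raised as an open direction in~\cite{L23}. A benign landscape is not enough by itself: randomly initialized gradient descent can need exponential time to pass a chain of strict saddles~\cite{DJ17}.

The available quantitative results are of three kinds. Some change the algorithm, by adding noise or using the Hessian~\cite{CB19,MMMO17}. Some treat a specific statistical model and rely on the independence in the data~\cite{CCFM19,LFW23,O3}. Others apply to general networks but start from a hemisphere, where the dynamics contract~\cite{TMBG18}; see~\cite{GLPR25} for this argument with random initial states and $p\geq n$. By Wendel's formula~\cite{W62}, $n$ uniform points are exponentially unlikely to share a hemisphere when $p\leq(1/2-c)n$. In that range we know of no previous bound on the synchronization time of~\eqref{def:km} on general networks that is even polynomial in $n$ and $1/\lambda_2$. Our main question is:
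\[
\text{\em Does the local geometry at the minimizer determine how fast a random start reaches it?}
\]
We show that it does on every attractive network, at a logarithmic cost in the rank. If $p\gtrsim\kappa\log n$, the nonlinear system~\eqref{def:km} obeys the same time bound $O(\log n/\lambda_2)$ as its linearization at the synchronized state.

\paragraph{Monotone adversaries}
The landscape theorem of~\cite{L23} survives the addition of ``favorable" edges. For the dynamics this is less clear. Extra edges can create tightly bound groups that first synchronize to different directions, and they can make $\kappa$ very large. So we also ask:
\[
\text{\em Is there a rank far below $n$ at which every connected graph synchronizes quickly?}
\]
We prove that $p\gtrsim\sqrt n\log n$ is such a rank.

\vskip0.2cm
To summarize, we obtain the optimal order of the synchronization time for the Kuramoto model on spheres over arbitrary attractive networks, including balanced directed ones. We extend the bound to phase synchronization with adversarial noise. Finally, we bound the iteration count of the randomly initialized projected power method for every $d$. In all these results the initialization is the only source of randomness.

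\section{Main theorems}

We first fix the notation. Vectors and matrices are boldface. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Inner products $\lag\cdot,\cdot\rag$ are real. The all-ones vector is $\bm1$, and $\BPi=\I_n-n^{-1}\bm1\bm1^{\top}$. The letters $C$ and $c$ denote positive universal constants, and $\delta\in(0,1)$ is a failure probability. For the network we put
\[
D_i=\sum_ja_{ij},\qquad D=\max_iD_i,\qquad \BL=\diag(D_1,\dots,D_n)-(a_{ij}),\qquad \kappa=\frac{\lambda_{\max}}{\lambda_2},
\]
where $\lambda_2>0$ and $\lambda_{\max}$ are the second smallest and the largest eigenvalue of $\BL$. Note that $D\leq\lambda_{\max}\leq2D$.

We treat spheres first and Stiefel manifolds afterwards.

\subsection{Theorem for $d=1$}

\begin{theorem}\label{thm:main1}
Let the network be connected, and let $\bs_1(0),\dots,\bs_n(0)$ be independent and uniform on $\mathbb S^{p-1}$. Suppose
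\begin{equation}\label{eq:rank}
p\geq C\min\left\{\kappa\log\frac n\delta,~\sqrt n\log\frac{n\kappa}\delta\right\}.
\end{equation}
Then with probability at least $1-\delta$, the solution of~\eqref{def:km} satisfies
\begin{equation}\label{eq:rate}
\max_{i,j}|\bs_i(t)-\bs_j(t)|\leq\left(\frac n\delta\right)^Ce^{-\lambda_2t}\qquad\text{for all }t\geq0.
\end{equation}
\end{theorem}

Thus accuracy $\eps$ is reached in time $O(\log(n/(\delta\eps))/\lambda_2)$. The exponent in~\eqref{eq:rate} is that of the linear consensus dynamics $\dot{\bm x}=-\BL\bm x$, which is the linearization of~\eqref{def:km} at a synchronized state.

The factor $\log n$ in the time cannot be removed for any $p$. On the complete graph with unit weights, $\lambda_2=n$ and the mean $\bar\bs$ of the oscillators satisfies $\dot{\bar\bs}=\sum_i(\I_p-\bs_i\bs_i^{\top})\bar\bs$. Hence $\E|\bar\bs(t)|^2\leq e^{2\lambda_2t}/n$, which is only $n^{-1/2}$ at time $\log n/(4\lambda_2)$.

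\paragraph{Example: well-connected networks.}
On any regular expander $\kappa=O(1)$, so $p=O(\log n)$ suffices. This includes graphs of bounded degree, where no averaging over a large neighborhood is available. On the hypercube $\kappa=\log_2n$, so $p=O(\log^2n)$ suffices.

\paragraph{Example: robustness against monotone adversaries.}
A connected unweighted graph has $\lambda_{\max}\leq n$ and $\lambda_2\geq n^{-2}$, so $\kappa\leq n^3$. Adding edges does not decrease $\lambda_2$. The second term in~\eqref{eq:rank} therefore gives the following.

\begin{corollary}\label{cor:adv}
Let $p\geq C\sqrt n\log(n/\delta)$. Then on every connected unweighted graph,~\eqref{eq:rate} holds with probability at least $1-\delta$. If an adversary adds any set of edges before the initial state is drawn, the same bound holds with the $\lambda_2$ of the original graph.
\end{corollary}

\paragraph{Example: directed networks.}
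When $a_{ij}\neq a_{ji}$, the system~\eqref{def:km} is in general not a gradient flow, and landscape theorems do not apply. For the discrete-time model in low dimension, attracting unsynchronized motions are known to exist~\cite{ST26}. Our proof does not use the gradient structure.

\begin{corollary}\label{cor:dir}
Theorem~\ref{thm:main1} holds for connected directed networks with $a_{ij}\geq0$ and $\sum_ja_{ij}=\sum_ja_{ji}$ for all $i$. Here $\lambda_2$ and $\kappa$ refer to the weights $(a_{ij}+a_{ji})/2$.
\end{corollary}

\paragraph{Example: phase synchronization with adversarial noise.}
Let $\BA\in\CC^{n\times n}$ be Hermitian with zero diagonal, and let the weights $a_{ij}=|A_{ij}|$ define a connected network. The SDR maximizes $\lag\BA,\bm X\rag$ over Hermitian $\bm X\succeq0$ with unit diagonal. The gradient flow of its factorization $\bm X=\BS\BS^*$, where $\BS$ has rows $\bs_i^{\top}$, is
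\begin{equation}\label{def:phase}
\dot\bs_i=\bm h_i-\lag\bs_i,\bm h_i\rag\bs_i,\qquad\bm h_i=\sum_jA_{ij}\bs_j,\qquad\bs_i\in\CC^p,~|\bs_i|=1.
\end{equation}
A vector $\bm z\in\CC^n$ with $|z_i|=1$ is a critical point of the least squares problem if every $\bar z_i(\BA\bm z)_i$ is real. Its residual angles $\theta_{ij}$ are defined on the edges by $\bar z_iA_{ij}z_j=a_{ij}e^{\ii\theta_{ij}}$. The next theorem assumes only local information at $\bm z$.

\begin{theorem}\label{thm:phase}
Suppose $\bm z$ is a critical point, and
\[
\max_{i,j}|\theta_{ij}|\leq\frac{c}{\kappa\log(n/\delta)},\qquad p\geq C\kappa\log\frac n\delta.
\]
Then $\bm z\bm z^*$ is the unique solution of the SDR. With probability at least $1-\delta$, the flow~\eqref{def:phase} started from independent uniform unit vectors satisfies
\[
\max_{i,j}\big|(\BS(t)\BS(t)^*)_{ij}-z_i\bar z_j\big|\leq\left(\frac n\delta\right)^Ce^{-\lambda_2t/2}\qquad\text{for all }t\geq0.
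\]
\end{theorem}

The assumption on the residuals follows from a bound on the noise.

\begin{corollary}\label{cor:noise}
Let $A_{ij}=a_{ij}x_i\bar x_je^{\ii\omega_{ij}}$, where $|x_i|=1$ and the errors $\omega_{ij}=-\omega_{ji}$ are arbitrary subject to $|\omega_{ij}|\leq c(\kappa\log(n/\delta))^{-2}$. Then a critical point $\bm z$ as in Theorem~\ref{thm:phase} exists.
\end{corollary}

On an expander, every measurement may therefore be rotated adversarially by an angle of order $1/\log^2n$. The randomly initialized flow of rank $O(\log n)$ still finds the least squares estimator in time $O(\log n/\lambda_2)$.

\subsection{Theorem for $d\geq2$}

For $\BH\in\RR^{d\times p}$ of rank $d$, let $\pol(\BH)=(\BH\BH^{\top})^{-1/2}\BH$ be the nearest point of $\St(p,d)$. We study the projected power method with a diagonal shift,
\begin{equation}\label{def:ppm}
\BS_i^{t+1}=\pol\Big((4D-D_i)\BS_i^t+\sum_j\BA_{ij}\BS_j^t\Big).
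\end{equation}
The shift changes the objective~\eqref{def:bm} only by a constant. For exact data it makes every step well defined.

\begin{theorem}\label{thm:main2}
Let $d\geq1$ and $\BA_{ij}=a_{ij}\BO_i\BO_j^{\top}$ on a connected network. Let $\BS_1^0,\dots,\BS_n^0$ be independent and uniform on $\St(p,d)$, where
\[
p\geq C\kappa^2d^2\log^2(nd)\left(d+\log\frac{n\kappa}\delta\right).
\]
There is an integer $T\leq C\kappa\log(nd)$ such that, with probability at least $1-\delta$, the iterates~\eqref{def:ppm} satisfy
\[
\max_{i,j}\|\BS_i^t(\BS_j^t)^{\top}-\BO_i\BO_j^{\top}\|_F\leq\sqrt n\,\exp\left(-\frac{t-T}{16\kappa}\right)\qquad\text{for all }t\geq T.
\]
\end{theorem}

For bounded $\kappa$ and $d$, the rank is $O(\log^3n)$ and the total cost is nearly linear in the number of edges.

We close this section with what remains open. First, our proofs use the positivity of the weights. They do not cover repulsive edges, which the landscape theorem of~\cite{L23} allows, and Theorem~\ref{thm:main2} is limited to exact measurements. Second, we do not claim that the rank in~\eqref{eq:rank} is optimal. Almost sure synchronization holds from $p=3$ on, and we do not know whether some constant rank gives a polynomial synchronization time on every graph.

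\section{Proofs}

Along a fixed trajectory, all coordinates of the oscillators in~\eqref{def:km} solve one scalar linear equation, and this equation preserves positivity. Let $v$ be its solution with $v(0)=\bm1$. We first show that a trajectory either synchronizes or makes $v$ grow exponentially. We then show that $v$ measures the response of the trajectory when all initial states are pushed in a common direction. The oscillators are bounded, so an integration by parts shows that this response is $O(\sqrt n)$ on average. The proof of Theorem~\ref{thm:main2} follows the same plan with deterministic normalizations.

Several ingredients have a history. The common directions go back to Lawson and Simons~\cite{LS73}, and they are the test directions of~\cite{MTG18,MB24,L23}. Dividing by a positive solution is the device of the push-sum algorithm~\cite{KDG03}. Lemma~\ref{lem:resp}(a) is a form of Kato's inequality~\cite{K72}, and Lemma~\ref{lem:ibp} is the spherical form of Stein's identity~\cite{S81}. Viewing a many-component spin system as a linear equation with a self-consistent potential is standard in the physics of phase ordering~\cite{B94}.

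\subsection{Proof of Theorems~\ref{thm:main1} and~\ref{thm:phase}}\label{ss:flow}

We treat the two theorems together. In Theorem~\ref{thm:phase}, replace $\bs_i$ by $\bar z_i\bs_i$. This preserves the law of the initial state and turns $A_{ij}$ into $a_{ij}e^{\ii\theta_{ij}}$. Identify $\CC^p$ with $\RR^{2p}$ and write $p$ again for the real dimension. Both flows then read
\begin{equation}\label{eq:flow}
\dot\bs_i=\sum_ja_{ij}\BR_{ij}\bs_j-\mu_i\bs_i,\qquad\mu_i=\sum_ja_{ij}\lag\bs_i,\BR_{ij}\bs_j\rag,
\end{equation}
where $\BR_{ij}$ is orthogonal and $\|\BR_{ij}-\I_p\|\leq\eps$. In Theorem~\ref{thm:main1}, $\BR_{ij}=\I_p$ and $\eps=0$. In Theorem~\ref{thm:phase}, $\BR_{ij}$ is multiplication by $e^{\ii\theta_{ij}}$ and $\eps=\max|\theta_{ij}|\leq 1$. Put
\[
b=\eps D,\qquad u_{ij}=1-\lag\bs_i,\bs_j\rag=\tfrac12|\bs_i-\bs_j|^2\in[0,2],\qquad E_i=\sum_ka_{ik}u_{ik}.
\]
Then
\begin{equation}\label{eq:mu}
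|\mu_i|\leq D_i,\qquad|D_i-\mu_i-E_i|\leq b.
\end{equation}

Fix a trajectory. For scalar, vector or matrix valued functions $f=(f_i(t))_{i=1}^n$, define
\[
\HH f_i=\dot f_i-\sum_ja_{ij}f_j+\mu_if_i.
\]
Let $v$ be the scalar solution of $\HH v=0$ with $v_i(0)=1$ for all $i$. Since $a_{ij}\geq0$, the fundamental matrix of this linear system has nonnegative entries. This gives a comparison principle for scalar $f$:
\begin{equation}\label{eq:comp}
\HH f\leq0\text{ on }[0,t]\text{ and }f(0)\leq\alpha\bm1\quad\Longrightarrow\quad f\leq\alpha v\text{ on }[0,t].
\end{equation}
We have $\HH\bm1_i=\mu_i-D_i\leq0$, so $v_i\geq1$. Also $\sum_iv_i$ is nondecreasing, because its derivative is $\sum_i(D_i-\mu_i)v_i$.

The first lemma is deterministic and holds for every $p$.

\begin{lemma}[Bounded growth forces synchronization]\label{lem:lyap}
Let $K\geq1$ and $T=140\log(nK)/\lambda_2$, and assume $bT\leq1/16$. Suppose $v_i(t)\leq K$ for all $i$ and all $t\leq T$. Then
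\[
\|\BPi\BS(t)\|_F^2\leq e^{-\lambda_2(t-T)}\qquad\text{for }t\geq T.
\]
If $\eps=0$, then also $\|\BPi\BS(t)\|_F^2\leq e^{2-2\lambda_2(t-T)}$ for $t\geq T$.
\end{lemma}

\begin{proof}
{\em Step 1: a weighted Lyapunov function.} For $t\leq T$ define
\[
w_{ij}=u_{ij}-2bt,\qquad Q(t)=\sum_{i,j}\frac{(w_{ij})_+^6}{v_i^4v_j^4}.
\]
We claim that
\begin{equation}\label{eq:Q}
\dot Q\leq\left(-\tfrac25\lambda_2+8b\right)Q.
\end{equation}
By~\eqref{eq:flow}, $\dot\bs_i=\sum_ka_{ik}(\bs_k-\bs_i)+E_i\bs_i+\bm\xi_i$ with $|\bm\xi_i|\leq b$. Set $X_{ij}=-\lag\dot\bs_i,\bs_j\rag-b$, so that $\dot w_{ij}=X_{ij}+X_{ji}$. Together with~\eqref{eq:mu}, this gives
\[
X_{ij}\leq\sum_ka_{ik}(w_{kj}-w_{ij})-E_i(1-u_{ij}),\qquad\dot v_i\geq\sum_ka_{ik}(v_k-v_i)+(E_i-b)v_i.
\]
The function $g(w,v)=w_+^3/v^2$ is $C^1$ on $\RR\times(0,\infty)$, nondecreasing in $w$ and nonincreasing in $v$. It is convex, being the perspective of $w_+^3$. Write $g_{ij}=g(w_{ij},v_i)$. By the symmetry of $Q$ in $i$ and $j$,
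\[
\dot Q=2\sum_jv_j^{-4}\sum_i2g_{ij}Z_{ij},\qquad Z_{ij}:=\partial_wg(w_{ij},v_i)X_{ij}+\partial_vg(w_{ij},v_i)\dot v_i.
\]
Monotonicity and convexity of $g$ give
\[
Z_{ij}\leq\sum_ka_{ik}(g_{kj}-g_{ij})-E_i\frac{(w_{ij})_+^2}{v_i^2}\big(3(1-u_{ij})+2w_{ij}\big)+2bg_{ij}.
\]
Here $3(1-u_{ij})+2w_{ij}=3-u_{ij}-4bt\geq1/2$, and $(w_{ij})_+^2/v_i^2\geq g_{ij}/u_{ij}$. (If $\bs_i=\bs_j$, then $g_{ij}=0$ and every term with the factor $g_{ij}$ is read as zero.) Multiply by $2g_{ij}$ and use $2x(y-x)=y^2-x^2-(y-x)^2$. Since $\sum_{i,k}a_{ik}(g_{kj}^2-g_{ij}^2)=0$, we get
\begin{equation}\label{eq:diss}
\sum_i2g_{ij}Z_{ij}\leq-\sum_{i,k}a_{ik}\left[(g_{kj}-g_{ij})^2+g_{ij}^2\frac{|\bs_k-\bs_i|^2}{|\bs_i-\bs_j|^2}\right]+4b\sum_ig_{ij}^2.
\end{equation}

Now introduce the vectors
\[
\BPsi_{ij}=\frac{g_{ij}}{v_j^2}\cdot\frac{\bs_i-\bs_j}{|\bs_i-\bs_j|}.
\]
They satisfy $\BPsi_{ij}=-\BPsi_{ji}$ and $\sum_{i,j}|\BPsi_{ij}|^2=Q$. From $\big|\bm x/|\bm x|-\bm y/|\bm y|\big|\leq2|\bm x-\bm y|/|\bm x|$ we obtain
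\[
v_j^2|\BPsi_{kj}-\BPsi_{ij}|\leq|g_{kj}-g_{ij}|+2g_{ij}\frac{|\bs_k-\bs_i|}{|\bs_i-\bs_j|},
\]
which is also clear when $g_{ij}g_{kj}=0$. The square of the right side is at most $5$ times the bracket in~\eqref{eq:diss}. Therefore
\[
\dot Q\leq-\frac25\sum_j\sum_{i,k}a_{ik}|\BPsi_{kj}-\BPsi_{ij}|^2+8bQ.
\]
Each coordinate of $\BPsi$ is a skew-symmetric $n\times n$ matrix $\bm B$. Let $\BPi_0=\I_n-\BPi$. Then $\BPi_0\bm B\BPi_0=0$, and so $\|\BPi_0\bm B\|_F=\|\BPi_0\bm B\BPi\|_F=\|\BPi\bm B\BPi_0\|_F\leq\|\BPi\bm B\|_F$. Hence
\[
\sum_j\sum_{i,k}a_{ik}(B_{kj}-B_{ij})^2\geq2\lambda_2\|\BPi\bm B\|_F^2\geq\lambda_2\|\bm B\|_F^2.
\]
Summing over the coordinates proves~\eqref{eq:Q}.

Since $Q(0)\leq64n^2$ and $8bT\leq1$, for $T/2\leq t\leq T$ we have
\[
(w_{ij})_+^6\leq64e\,n^2K^8e^{-\lambda_2T/5}\leq8^{-6}.
\]
As $2bt\leq1/8$, we conclude that $u_{\max}:=\max_{i,j}u_{ij}\leq1/4$ on $[T/2,T]$.

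{\em Step 2: local convergence.} Let $\widehat\BL=\diag(\widehat D_i)-\BA$ be the certificate matrix, where $\widehat D_i=\sum_ja_{ij}\cos\theta_{ij}$. For $\eps=0$ this is $\BL$. Criticality of $\bm z$ says that $\widehat\BL\bm1=0$. The matrix $\widehat\BL-\BL$ is Hermitian with absolute row sums at most $2b$, so
\begin{equation}\label{eq:cert}
\widehat\BL\succeq\BL-2b\BPi.
\end{equation}
The flow is $\dot\BS=-\widehat\BL\BS+\diag(\widehat D_i-\mu_i)\BS$, and $\widehat D_i-\mu_i\leq E_i+b$ by~\eqref{eq:mu}. The numbers $\bar u_i=\lag\bs_i,\bs_i-\bar\bs\rag=n^{-1}\sum_ju_{ij}$ lie in $[0,u_{\max}]$ and sum to $\|\BPi\BS\|_F^2$. Also $\sum_iE_i=\lag\BS,\BL\BS\rag\geq\lambda_2\|\BPi\BS\|_F^2$. Thus, whenever $u_{\max}\leq1$,
\begin{equation}\label{eq:local}
\frac12\frac{d}{dt}\|\BPi\BS\|_F^2=-\lag\BS,\widehat\BL\BS\rag+\sum_i(\widehat D_i-\mu_i)\bar u_i\leq\big(-(1-u_{\max})\lambda_2+3b\big)\|\BPi\BS\|_F^2.
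\end{equation}
We have $b\leq\lambda_2/16$, so $\|\BPi\BS\|_F^2$ decays at rate at least $\lambda_2$ while $u_{\max}\leq1/4$. By Step 1, $\|\BPi\BS(T)\|_F^2\leq ne^{-\lambda_2T/2}\leq1/8$. Because $u_{\max}\leq\|\BPi\BS\|_F^2$, the bound $u_{\max}\leq1/4$ then persists for all $t\geq T$. This proves the first claim. For $\eps=0$, insert $u_{\max}\leq e^{-\lambda_2(t-T)}$ into~\eqref{eq:local} and integrate.
\end{proof}

It remains to bound $v$. Let $F$ be a function of the initial state and $\BPhi\in\RR^p$. We denote by $\partial F[\BPhi]$ the derivative of $F$ along the tangent vector whose $j$-th component is $(\I_p-\bs_j(0)\bs_j(0)^{\top})\BPhi$. If $F$ takes values in $\RR^p$, then $\partial F$ is a $p\times p$ matrix. Let $\bm\sigma=\sum_j\bs_j(0)$.

\begin{lemma}[Integration by parts]\label{lem:ibp}
For a uniform initial state and any Lipschitz map $F:(\mathbb S^{p-1})^n\to\RR^p$,
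\[
\E\Tr(\partial F)=(p-1)\,\E\lag F,\bm\sigma\rag.
\]
\end{lemma}

\begin{proof}
The vector field $\bs\mapsto(\I_p-\bs\bs^{\top})\BPhi$ is the spherical gradient of $\lag\BPhi,\bs\rag$, so its divergence is $-(p-1)\lag\BPhi,\bs\rag$. The divergence theorem gives $\E\,\partial F[\BPhi]=(p-1)\E[F\lag\BPhi,\bm\sigma\rag]$. Take the inner product with $\BPhi$ and sum over an orthonormal basis.
\end{proof}

Let $\BU_i(t)=\partial\bs_i(t)$. The next lemma compares $\BU_i$ with $v_i\I_p$, for every initial state.

\begin{lemma}[Response of the flow]\label{lem:resp}
For all $i$ and $t\geq0$, the following hold.
\begin{enumerate}
\item[(a)] $\|\BU_i\|\leq v_i$.
\item[(b)] $\Tr\BU_i\geq v_i\big(p-1-(5+4p\eps)Dt\big)$.
\item[(c)] Suppose $\eps=0$, and $v_k(t')\leq R$ for all $k$ and all $t'\leq t$. Then $\|\BU_i/v_i-\I_p\|_F^2\leq7R$, and $|\partial v_i[\BPhi]|\leq4R^3$ for every unit vector $\BPhi$.
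\end{enumerate}
\end{lemma}

\begin{proof}
Define $\bm\ell_i\in\RR^p$ by $\lag\bm\ell_i,\BPhi\rag=-\partial\mu_i[\BPhi]$. Differentiating~\eqref{eq:flow} and $|\bs_i|=1$ gives
\begin{equation}\label{eq:U}
\HH\BU_i=\bs_i\bm\ell_i^{\top}+\sum_ja_{ij}(\BR_{ij}-\I_p)\BU_j,\qquad\bs_i^{\top}\BU_i=0,\qquad\BU_i(0)=\I_p-\bs_i(0)\bs_i(0)^{\top}.
\end{equation}
Put $\BW_i=\BU_i/v_i$. For any $f$ with values in a Euclidean space, expanding with $\HH v=0$ shows that
\begin{equation}\label{eq:quad}
\HH\left(\frac{|f|^2}v\right)_i=\frac{2\lag f_i,\HH f_i\rag}{v_i}-\sum_ja_{ij}v_j\left|\frac{f_j}{v_j}-\frac{f_i}{v_i}\right|^2.
\end{equation}

(a) Take $f=\BU\BPhi$ for a fixed unit vector $\BPhi$. By~\eqref{eq:U} and the orthogonality of $\BR_{ij}$,
\begin{equation}\label{eq:kato}
\HH\left(\frac{|\BU\BPhi|^2}v\right)_i=-\sum_ja_{ij}v_j|(\BR_{ij}\BW_j-\BW_i)\BPhi|^2\leq0.
\end{equation}
So $|\BU_i\BPhi|^2/v_i\leq v_i$ by~\eqref{eq:comp}.

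(b) By (a), $|\bm\ell_i|\leq\sum_ja_{ij}(v_i+v_j)$. Taking the trace in~\eqref{eq:U} gives
\[
\HH(pv-\Tr\BU)_i\leq Dv_i+(1+p\eps)\sum_ja_{ij}v_j.
\]
Let $r_j=v_j/v_i$. Using $r\log r\geq2r-e$ and $\mu_i\geq-D_i$, we find
\[
\HH(-v\log v)_i=v_i\sum_ja_{ij}(r_j\log r_j-r_j)+\mu_iv_i\geq\sum_ja_{ij}v_j-4Dv_i.
\]
Also $\HH(tv)=v$. Hence the function
\[
f=pv-\Tr\BU+(1+p\eps)v\log v-(5+4p\eps)Dtv
\]
satisfies $\HH f\leq0$ and $f(0)=\bm1$. So $f\leq v$, and (b) follows because $\log v\geq0$.

(c) Now $\BR_{ij}=\I_p$ and $\HH\bm1=-E$. Write $\Delta_{ij}=|\bs_i-\bs_j|$, so that $\sum_ja_{ij}\Delta_{ij}^2=2E_i$. Since $\bs_k^{\top}\BU_k=0$ for all $k$,
\[
\lag\bm\ell_i,\BPhi\rag=\sum_ja_{ij}\lag\bs_i-\bs_j,(\BU_i-\BU_j)\BPhi\rag,\qquad\BU_i-\BU_j=(v_i-v_j)\BW_i+v_j(\BW_i-\BW_j).
\]
For every unit $\BPhi$, part (a) and the AM-GM inequality give
\[
2|\lag\bm\ell_i,\BPhi\rag|\leq\sum_ja_{ij}\left[\frac{(v_i-v_j)^2}R+(R+v_j)\Delta_{ij}^2+v_j|(\BW_i-\BW_j)\BPhi|^2\right].
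\]
A direct computation shows $\sum_ja_{ij}(v_i-v_j)^2=E_iv_i^2-\HH(v^2)_i$. Put $\Gamma=5R+v^2/R$. On $[0,t]$ we have $v\leq R$, and therefore
\begin{equation}\label{eq:ell}
2|\lag\bm\ell_i,\BPhi\rag|\leq-\HH\Gamma_i+\sum_ja_{ij}v_j|(\BW_i-\BW_j)\BPhi|^2.
\end{equation}

Apply~\eqref{eq:quad} to $f=\BU-v\I_p$ with the Frobenius norm. For $B=\|\BU-v\I_p\|_F^2/v$ this gives
\[
\HH B_i=-2\lag\bm\ell_i,\bs_i\rag-\sum_ja_{ij}v_j\|\BW_i-\BW_j\|_F^2\leq-\HH\Gamma_i,
\]
where we used~\eqref{eq:ell} with $\BPhi=\bs_i$. At time zero $B+\Gamma=1+5R+1/R\leq7R$. So $B\leq7Rv$, which is the first claim.

For the second claim, fix a unit $\BPhi$ and let $y=\partial v[\BPhi]$. Then $y(0)=0$ and $\HH y_i=\lag\bm\ell_i,\BPhi\rag v_i$. By~\eqref{eq:ell} and~\eqref{eq:kato},
\[
\HH\left(\pm2y+R\Gamma+R\frac{|\BU\BPhi|^2}v\right)\leq0.
\]
The comparison principle gives $2|y|\leq7R^2v\leq7R^3$.
\end{proof}

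\begin{proof}[\bf Proof of Theorem~\ref{thm:phase}, and of Theorem~\ref{thm:main1} when $p\geq C\kappa\log(n/\delta)$]
Let $K=2n^{3/2}/\delta$ and $T=140\log(nK)/\lambda_2$. Then $DT=O(\kappa\log(n/\delta))$. For suitable constants, the hypotheses give
\[
1+5DT\leq p/4,\qquad\eps DT\leq1/16.
\]
By Lemma~\ref{lem:resp}(b), $\Tr\BU_i(T)\geq pv_i(T)/2$ for every initial state. Apply Lemma~\ref{lem:ibp} to $F=\bs_i(T)$. Since $\E|\bm\sigma|^2=n$,
\[
\E v_i(T)\leq2\E|\bm\sigma|\leq2\sqrt n.
\]
By Markov's inequality, $\sum_iv_i(T)\leq K$ with probability at least $1-\delta$. This sum is nondecreasing in time, so Lemma~\ref{lem:lyap} applies on this event.

We have $|\bs_i-\bs_j|\leq\sqrt2\|\BPi\BS\|_F$ and $e^{\lambda_2T}=(nK)^{140}$. This gives~\eqref{eq:rate} for $t\geq T$, and the bound is trivial for $t<T$. In the complex case, the inequality $|(\BS\BS^*)_{ij}-1|\leq|\bs_i-\bs_j|$ gives the stated bound in the same way.

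Finally,~\eqref{eq:cert} and $b\leq\lambda_2/16$ show that $\widehat\BL\succeq0$ with kernel spanned by $\bm1$. For feasible $\bm X$ we have $\lag\BA,\bm X\rag=\sum_i\widehat D_i-\lag\widehat\BL,\bm X\rag$. So $\bm1\bm1^{\top}$ is the unique solution of the SDR, and in the original variables this is $\bm z\bm z^*$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main1} when $p\geq C\sqrt n\log(n\kappa/\delta)$]
Lemma~\ref{lem:resp}(c) is useful only while $v$ is smaller than $p$. We therefore localize the integration by parts, and show that $v$ is unlikely to cross a level of order $\sqrt n$.

Let $V=28\sqrt n$ and $R(t)=\max\{v_j(t'):1\leq j\leq n,~t'\leq t\}$. Let $k=\lfloor p/(2000eV)\rfloor$, which is at least $1$. Fix $i$ and $t$, and define a Lipschitz function of the initial state by
\[
\psi=\left(\min\left\{1,~\frac{v_i(t)}V-1,~5-\frac{R(t)}V,~7-\frac{|\bm\sigma|}{\sqrt n}\right\}\right)_+.
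\]
On $\{\psi>0\}$, Lemma~\ref{lem:resp}(c) applies with $R=5V$. Since $35V\leq p/4$, on this set
\[
\Tr\BU_i(t)\geq v_i(t)\big(p-\sqrt{35Vp}\big)\geq pV/2.
\]
Where a maximum or minimum of smooth functions is differentiable, its derivative equals that of an active function. Also $|\partial\bm\sigma[\BPhi]|\leq n$ for unit $\BPhi$. So almost everywhere, $|\partial\psi[\BPhi]|\leq4(5V)^3/V=500V^2$ for all unit $\BPhi$.

For $1\leq m\leq k$, apply Lemma~\ref{lem:ibp} to $F=\psi^m\bs_i(t)$. Its trace is
\[
\Tr(\partial F)=\psi^m\Tr\BU_i(t)+m\psi^{m-1}\partial\psi[\bs_i(t)],
\]
and we obtain
\[
\frac{pV}2\,\E\psi^m\leq7p\sqrt n\,\E\psi^m+500mV^2\,\E\psi^{m-1}.
\]
Since $7\sqrt n=V/4$, this says $\E\psi^m\leq(2000mV/p)\,\E\psi^{m-1}\leq e^{-1}\E\psi^{m-1}$. Hence $\Pr(\psi=1)\leq e^{-k}$, that is,
\begin{equation}\label{eq:barrier}
\Pr\big(v_i(t)\geq2V,~R(t)\leq4V,~|\bm\sigma|\leq6\sqrt n\big)\leq e^{-k}.
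\end{equation}

Let $T=140\log(3nV)/\lambda_2$ and $h=1/(8D)$. Suppose $R(T)\geq3V$. Let $t_*$ be the first time at which some $v_i$ equals $3V$, and choose a multiple $t$ of $h$ in $[t_*,t_*+h]$. Since $\dot v_i\geq-Dv_i$, we have $v_i(t)\geq3Ve^{-1/8}\geq2V$. Since $\HH(e^{2Dt}\bm1)\geq0$, comparison from time $t_*$ gives $R(t)\leq3Ve^{1/4}\leq4V$. So either $|\bm\sigma|>6\sqrt n$, or the event in~\eqref{eq:barrier} occurs for one of at most $n(8DT+1)$ pairs $(i,t)$.

For a unit vector $\bm x$ and $\alpha\in\RR$, we have $\E e^{\alpha\lag\bm x,\bm\sigma\rag}\leq e^{n\alpha^2/(2p)}$. A $1/2$-net of the sphere of size at most $5^p$ then gives $\Pr(|\bm\sigma|>6\sqrt n)\leq5^pe^{-9p/2}\leq e^{-2p}$. Altogether,
\[
\Pr(R(T)\geq3V)\leq e^{-2p}+n(8DT+1)e^{-k}\leq\delta,
\]
because $DT=O(\kappa\log n)$ and $p\geq C\sqrt n\log(n\kappa/\delta)$. Lemma~\ref{lem:lyap} with $K=3V$ now gives~\eqref{eq:rate} as before.
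\end{proof}

\subsection{Proof of Theorem~\ref{thm:main2}}

Replacing $\BS_i$ by $\BO_i^{\top}\BS_i$, we may assume $\BO_i=\I_d$. Put
\[
\BP=\I_n-\frac{\BL}{4D},\qquad\gamma=\frac{\lambda_2}{4D}\geq\frac1{4\kappa}.
\]
The matrix $\BP$ is symmetric, stochastic and positive semidefinite. It has $P_{ii}\geq3/4$ and spectral gap $\gamma$. We let $n\times n$ matrices act on the block index, so that~\eqref{def:ppm} reads $\BS_i^{t+1}=\pol((\BP\BS^t)_i)$. For any $\BY$ with blocks $\BY_i$ and block mean $\bar\BY$, and any $k\geq0$,
\begin{equation}\label{eq:gap}
\|\BP\BY\|_F^2\leq\|\BY\|_F^2-\gamma\|\BPi\BY\|_F^2=(1-\gamma)\|\BY\|_F^2+\gamma n\|\bar\BY\|_F^2,\qquad\Big|(\BP^k)_{ij}-\frac1n\Big|\leq e^{-\gamma k}.
\end{equation}
We fix the parameters
\[
\beta=\frac1{1600d},\quad\tau=\left\lceil\frac{4\log(2n)}\gamma\right\rceil,\quad t_1=2\tau+\left\lceil\frac{4\log(1/\beta)}\gamma\right\rceil,\quad T=t_1+\left\lceil\frac{\log(n/\beta)}\gamma\right\rceil,\quad\zeta=\frac\beta{8(T+1)}.
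\]
Then $T=O(\kappa\log(nd))$. The assumption on $p$ gives
\begin{equation}\label{eq:p2}
p\geq C'\zeta^{-2}\left(d+\log\frac{nT}{\beta\delta}\right)
\end{equation}
with a constant $C'$ as large as we wish.

Write $\BS_i^0=\pol(\BG_i)$, where the $\BG_i\in\RR^{d\times p}$ have independent $\mathcal N(0,1/p)$ entries. We use three standard facts about a real $\ell$-Lipschitz function $F$ of these entries $g_a$, namely Gaussian integration by parts, the Poincar\'e inequality and concentration~\cite{S81,BLM13}:
\[
\E[g_aF]=\frac1p\E\frac{\partial F}{\partial g_a},\qquad\operatorname{Var}F\leq\frac1p\E|\nabla F|^2,\qquad\Pr(|F-\E F|\geq s)\leq2e^{-ps^2/(2\ell^2)}.
\]

\paragraph{An auxiliary iteration.}
Let $\mathcal P$ be the Euclidean projection onto the convex set $\{\BH:\|\BH\|\leq1\}$. It is $1$-Lipschitz, and it agrees with $\pol$ on matrices whose $d$ singular values all exceed $1$. Define
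\[
\BH^0=\BG,\qquad r_i^t=\E|\bm x^{\top}\BH_i^t|,\qquad\rho_i^t=(1-\zeta)r_i^t,\qquad\BY_i^t=\mathcal P(\BH_i^t/\rho_i^t),\qquad\BH^{t+1}=\BP\BY^t,
\]
where $\bm x\in\RR^d$ is a unit vector. The construction commutes with multiplying all $\BG_j$ on the left by one orthogonal matrix. So $r_i^t$ does not depend on $\bm x$, and $\E\BY_i^t=0$. Also $\rho_i^t\leq r_i^t\leq1$.

Let $\mathcal G_t$ be the event that, for all $i$ and $s\leq t$, the singular values of $\BH_i^s$ lie strictly between $(1-\zeta)r_i^s$ and $(1+\zeta)r_i^s$. On $\mathcal G_t$ we have $\BY^s=\BS^s$ for $s\leq t$.

Define deterministic matrices with nonnegative entries by
\[
\BM^0=\diag(1/\rho_i^0),\qquad\BM^{t+1}=\diag(1/\rho_i^{t+1})\,\BP\BM^t,
\]
and let $\BM_i^t$ be the $i$-th row. By induction, $\BY_i^t$ is $M_{ij}^t$-Lipschitz in $\BG_j$. It is therefore $|\BM_i^t|$-Lipschitz in $\BG$. The Poincar\'e inequality, applied to each entry, gives
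\begin{equation}\label{eq:poin}
\E\Big\|\sum_iw_i\BY_i^t\Big\|_F^2\leq d\,\Big|\sum_iw_i\BM_i^t\Big|^2\qquad\text{for all }w_1,\dots,w_n\geq0.
\end{equation}

\begin{lemma}[The iterates are nearly linear]\label{lem:lin}
For all $t\leq T$ and all $i$, we have $r_i^t\geq1/4$, $\Pr(\mathcal G_t^c)\leq\beta\delta/4$, and
\[
|\BM_i^t|^2\leq1+3\beta,\qquad\E\Big\|\BY_i^t-\sum_jM_{ij}^t\BG_j\Big\|_F^2\leq2\beta d\,|\BM_i^t|^2.
\]
\end{lemma}

\begin{proof}
We use induction on $t$. First, $\BH_i^t$ is $2$-Lipschitz in $\BG$ and $r_i^t\geq1/4$. Both facts are clear for $t=0$. For $t\geq1$, the first follows from the bound on the rows of $\BM^{t-1}$. The second holds because $|\bm x^{\top}\BH_i^t|\geq3/4-1/4$ on $\mathcal G_{t-1}$.

Take a $1/4$-net of the unit sphere of $\RR^d$ of size at most $9^d$. By concentration, with probability at least $1-2\cdot9^de^{-c\zeta^2p}$, every $\bm x$ in the net satisfies $\big||\bm x^{\top}\BH_i^t|-r_i^t\big|\leq\zeta r_i^t/6$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net. So on this event
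\[
\|\BH_i^t(\BH_i^t)^{\top}-(r_i^t)^2\I_d\|<\zeta(r_i^t)^2.
\]
The same estimate holds at all earlier times. A union bound and~\eqref{eq:p2} give $\Pr(\mathcal G_t^c)\leq\beta\delta/4$.

On the open set $\mathcal G_t$ all the maps involved are smooth. Let $\mathcal J$ be the derivative of $\mathcal P$ at $\bm X=\BH_k^s/\rho_k^s$, as an operator on $\RR^{d\times p}$. Then $\|\mathcal J\|\leq1$. If $\bm V\bm X^{\top}=0$, then $\mathcal J\bm V=(\bm X\bm X^{\top})^{-1/2}\bm V$, and so $\|\mathcal J\bm V-\bm V\|_F\leq2\zeta\|\bm V\|_F$. These $\bm V$ form a subspace of codimension $d^2$. Since $p\geq d/\zeta$,
\[
\|\mathcal J-\mathrm{Id}\|_*\leq2\zeta dp+2d^2\leq4\zeta dp.
\]
By telescoping, a product of $t+1$ such operators has trace at least $dp(1-4\zeta(T+1))=dp(1-\beta/2)$.

By the chain rule, $\partial\BY_i^t/\partial\BG_j$ is a sum of such products over the paths from $j$ to $i$. The coefficients are nonnegative and add up to $M_{ij}^t$. Outside $\mathcal G_t$, the Lipschitz bound shows that its trace is at least $-dpM_{ij}^t$ almost everywhere. Integration by parts gives
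\[
\E\lag\BY_i^t,\BG_j\rag=\frac1p\,\E\Tr\frac{\partial\BY_i^t}{\partial\BG_j}\geq\big(1-\beta/2-2\Pr(\mathcal G_t^c)\big)dM_{ij}^t\geq(1-\beta)dM_{ij}^t.
\]
Let $\bm N=\sum_jM_{ij}^t\BG_j$. Then $\E\|\bm N\|_F^2=d|\BM_i^t|^2$ and $\E\lag\BY_i^t,\bm N\rag\geq(1-\beta)d|\BM_i^t|^2$. Since $\|\BY_i^t\|_F^2\leq d$, the Cauchy-Schwarz inequality gives $|\BM_i^t|^2\leq(1-\beta)^{-2}\leq1+3\beta$. Expanding $\E\|\BY_i^t-\bm N\|_F^2$ and using~\eqref{eq:poin} gives the last bound.
\end{proof}

\begin{lemma}[The rows merge]\label{lem:rows}
There is a vector $\bm q$ with $|\BM_i^T-\bm q|^2\leq6\beta$ for all $i$.
\end{lemma}

\begin{proof}
Inequalities between vectors and matrices are entrywise in this proof. Let $\bm m^t$ be the mean row of $\BM^t$, and let $x_t=|\bm m^t|^2$. Since $\rho_i^t\leq1$, we have $\BM^{t+k}\geq\BP^k\BM^t$. In particular, $\bm m^t$ and $x_t$ are nondecreasing. We also have $(r_i^{t+1})^2\leq\E\|\BH_i^{t+1}\|_F^2/d$. So~\eqref{eq:gap} and~\eqref{eq:poin} give
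\begin{equation}\label{eq:gain}
\frac1n\sum_i(1-\rho_i^{t+1})\geq\frac12\left(1-\frac{\E\|\BP\BY^t\|_F^2}{nd}\right)\geq\frac\gamma2(1-x_t).
\end{equation}

Put $v^t=\BM^t\bm1$. Then $v_i^0\geq1$, and $v_i^t\leq2\sqrt n$ by Lemma~\ref{lem:lin}. Jensen's inequality gives
\[
\sum_i\log v_i^{t+1}\geq\sum_i\log v_i^t+\sum_i(1-\rho_i^{t+1}).
\]
Summing over $t<\tau$ and using~\eqref{eq:gain}, we get $\tau\gamma(1-x_\tau)/2\leq\log(2\sqrt n)$. Hence $x_\tau\geq1/2$.

Now let $2\tau\leq t<T$. By~\eqref{eq:gap}, every row of $\BM^{t+1}$ is at least $\bm m^\tau/2$, so $\lag\BM_i^{t+1},\bm m^t\rag\geq1/4$. Moreover $\bm m^{t+1}-\bm m^t=n^{-1}\sum_i(1-\rho_i^{t+1})\BM_i^{t+1}$. Together with~\eqref{eq:gain}, this yields
\[
x_{t+1}-x_t\geq2\lag\bm m^{t+1}-\bm m^t,\bm m^t\rag\geq\frac\gamma4(1-x_t).
\]
Therefore $x_{t_1}\geq1-\beta$.

By~\eqref{eq:gap} again, every row of $\BM^T$ is at least $\bm q:=(1-\beta)\bm m^{t_1}\geq0$. It follows that
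\[
|\BM_i^T-\bm q|^2\leq|\BM_i^T|^2-|\bm q|^2\leq1+3\beta-(1-\beta)^3\leq6\beta.\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:main2}]
The two lemmas give $\E\|\BY_i^T-\sum_jq_j\BG_j\|_F\leq4\sqrt{\beta d}=1/10$. So $\E\|\BY_i^T-\BY_1^T\|_F\leq1/5$. This norm is $4$-Lipschitz in $\BG$. By concentration,~\eqref{eq:p2} and the bound on $\Pr(\mathcal G_T^c)$, with probability at least $1-\delta$ we have
\begin{equation}\label{eq:ball}
\max_i\|\BS_i^t-\bm Z\|_F\leq1/2
\end{equation}
at $t=T$, where $\bm Z$ is the first block of $\BS^T$. The rest of the argument is deterministic.

Assume~\eqref{eq:ball} at some time $t$. Put $\bm B_i=(\BP\BS^t)_i$ and $\bm K_i=(\bm B_i\bm B_i^{\top})^{-1/2}-\I_d$. Then $\bm K_i\succeq0$ and $\BS_i^{t+1}=\bm B_i+\bm K_i\bm B_i$. Any two of the matrices $\bm Z,\BS_1^t,\dots,\BS_n^t$ are within distance $1$. By convexity, the symmetric parts of $\bm B_i\bm Z^{\top}$ and of $\bm B_i(\bar\BS^t)^{\top}$ are therefore at least $\I_d/2$.

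The first of these bounds gives $\lag\BS_i^{t+1},\bm Z\rag\geq\lag\bm B_i,\bm Z\rag\geq\min_j\lag\BS_j^t,\bm Z\rag$. So~\eqref{eq:ball} holds at time $t+1$ as well. The second bound, the inequality $1/s-1\geq(1-s^2)/2$, and~\eqref{eq:gap} give
\[
n\|\bar\BS^{t+1}\|_F^2-n\|\bar\BS^t\|_F^2\geq2\sum_i\lag\bm K_i\bm B_i,\bar\BS^t\rag\geq\sum_i\Tr\bm K_i\geq\frac{nd-\|\BP\BS^t\|_F^2}2\geq\frac\gamma2\|\BPi\BS^t\|_F^2.
\]
Since $\|\BPi\BS^t\|_F^2=nd-n\|\bar\BS^t\|_F^2$, we conclude that $\|\BPi\BS^t\|_F^2\leq(n/4)(1-\gamma/2)^{t-T}$ for $t\geq T$. The theorem follows from
\[
\|\BS_i\BS_j^{\top}-\I_d\|_F\leq\|\BS_i-\BS_j\|_F\leq\sqrt2\|\BPi\BS\|_F
\]
and $\gamma\geq1/(4\kappa)$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:dir} and~\ref{cor:noise}}

\begin{proof}[\bf Proof of Corollary~\ref{cor:dir}: directed networks]
For $\eps=0$, Section~\ref{ss:flow} uses the symmetry of the weights only through three facts: $\bm1^{\top}\BL=0$, $D\leq\lambda_{\max}$, and
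\[
\lag\bm x,\BL\bm x\rag=\frac12\sum_{i,k}a_{ik}(x_i-x_k)^2\geq\lambda_2|\BPi\bm x|^2\qquad\text{for }\bm x\in\RR^n.
\]
All three hold when the row sums equal the column sums, with the eigenvalues of the symmetrized network.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:noise}: adversarial noise]
Let $\omega=\max|\omega_{ij}|$. Define $h(s)=\sin s$ for $|s|\leq1$ and $h(s)=s\sin1$ otherwise. Then $h$ is odd and continuous, and $1/2\leq h(s)/s\leq1$. The function
\[
\bm\alpha\mapsto\sum_{i<j}a_{ij}\int_0^{\theta_{ij}}h(s)\,ds,\qquad\theta_{ij}=\omega_{ij}+\alpha_j-\alpha_i,
\]
is invariant under adding constants to $\bm\alpha\in\RR^n$, and it is coercive on $\bm1^{\perp}$. So it has a minimizer $\bm\alpha\perp\bm1$, at which $\sum_ja_{ij}h(\theta_{ij})=0$ for all $i$.

Let $\BL'$ be the Laplacian with weights $a'_{ij}=a_{ij}h(\theta_{ij})/\theta_{ij}$, where $h(0)/0=1$. Its spectral gap is at least $\lambda_2/2$. The stationarity condition reads $\BL'\bm\alpha=\bm y$ with $y_i=\sum_ja'_{ij}\omega_{ij}$. Here $\bm y\perp\bm1$ and $\|\bm y\|_\infty\leq\omega D$. Since $e^{-t\BL'}$ is a stochastic matrix,
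\[
\|\bm\alpha\|_\infty\leq\int_0^\infty\|e^{-t\BL'}\bm y\|_\infty\,dt\leq\omega D\int_0^\infty\min\{1,\sqrt n\,e^{-\lambda_2t/2}\}\,dt\leq\omega\kappa(\log n+2).
\]
Thus $|\theta_{ij}|\leq\omega(1+2\kappa(\log n+2))$. If the constant in the corollary is small enough, this is at most $1$ and at most the bound required in Theorem~\ref{thm:phase}. Then $\sum_ja_{ij}\sin\theta_{ij}=0$ for all $i$. So $z_i=x_ie^{\ii\alpha_i}$ defines a critical point with residual angles $\theta_{ij}$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{BLM13} S. Boucheron, G. Lugosi, and P. Massart. {\em Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.

\bibitem{B94} A. J. Bray. Theory of phase-ordering kinetics. {\em Advances in Physics}, 43, 1994.

\bibitem{BM03} S. Burer and R. D. C. Monteiro. A nonlinear programming algorithm for solving semidefinite programs via low-rank factorization. {\em Mathematical Programming}, 95, 2003.

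\bibitem{CCFM19} Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. {\em Mathematical Programming}, 176, 2019.

\bibitem{CB19} C. Criscitiello and N. Boumal. Efficiently escaping saddle points on manifolds. In {\em NeurIPS}, 2019.

\bibitem{DJ17} S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. P\'oczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. In {\em NeurIPS}, 2017.

\bibitem{GLPR25} B. Geshkovski, C. Letrouit, Y. Polyanskiy, and P. Rigollet. A mathematical perspective on transformers. {\em Bulletin of the AMS}, 62, 2025.

\bibitem{O3} Global convergence of the randomly initialized generalized power method for O(3) synchronization under GOE noise. Preprint, arXiv:2612.42054.

\bibitem{K72} T. Kato. Schr\"odinger operators with singular potentials. {\em Israel Journal of Mathematics}, 13, 1972.

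\bibitem{KDG03} D. Kempe, A. Dobra, and J. Gehrke. Gossip-based computation of aggregate information. In {\em FOCS}, 2003.

\bibitem{LS73} H. B. Lawson and J. Simons. On stable currents and their application to global problems in real and complex geometry. {\em Annals of Mathematics}, 98, 1973.

\bibitem{LFW23} G. Li, W. Fan, and Y. Wei. Approximate message passing from random initialization with applications to $\mathbb Z_2$ synchronization. {\em PNAS}, 120, 2023.

\bibitem{L23} S. Ling. Local geometry determines global landscape in low-rank factorization for synchronization. arXiv preprint, 2023.

\bibitem{L26} S. Ling. Improved global landscape guarantees for low-rank factorization in synchronization. arXiv:2601.20292.

\bibitem{MTG18} J. Markdahl, J. Thunberg, and J. Gon\c{c}alves. Almost global consensus on the $n$-sphere. {\em IEEE Transactions on Automatic Control}, 63, 2018.

\bibitem{M25} A. D. McRae. Benign landscapes for synchronization on spheres via normalized Laplacian matrices. arXiv:2503.18801.

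\bibitem{MB24} A. D. McRae and N. Boumal. Benign landscapes of low-dimensional relaxations for orthogonal synchronization on general graphs. {\em SIAM Journal on Optimization}, 34, 2024.

\bibitem{MMMO17} S. Mei, T. Misiakiewicz, A. Montanari, and R. I. Oliveira. Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality. In {\em COLT}, 2017.

\bibitem{EW24} F. Rakoto Endor and I. Waldspurger. Benign landscape for Burer-Monteiro factorizations of MaxCut-type semidefinite programs. arXiv:2411.03103.

\bibitem{ST26} G. Sidorenko and J. Thunberg. Attracting rotations obstruct almost-global consensus on spheres over strongly connected graphs. arXiv:2610.28341.

\bibitem{S81} C. Stein. Estimation of the mean of a multivariate normal distribution. {\em Annals of Statistics}, 9, 1981.

\bibitem{TMBG18} J. Thunberg, J. Markdahl, F. Bernard, and J. Gon\c{c}alves. A lifting method for analyzing distributed synchronization on the unit sphere. {\em Automatica}, 96, 2018.

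\bibitem{W62} J. G. Wendel. A problem in geometric probability. {\em Mathematica Scandinavica}, 11, 1962.

\end{thebibliography}

\end{document}
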